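# Near-Optimal Resource Allocation in Green Dense Cellular Networks with Planar Path Loss and a Small Rate Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint user association, channel allocation and deadline scheduling for energy harvesting base stations (EBSs), in the offline model of Mlika, Driouch and Ajib. They gave a 1/2-approximation for one channel and heuristics for several. We assume that the network lies in the plane and that the gains on all channels follow the same power-law path loss. For every ε > 0, we give a deterministic algorithm that serves at least 1−ε times the optimal number of users, provided that it may use rates higher by a factor 1+ε. Deadlines and energy constraints are met exactly. For fixed ε, the running time is polynomial in the numbers of users, EBSs and channels, and quasi-polynomial in the frame length and in the ratio of transmit powers. Removing the path-loss assumption, or removing the rate margin when the frame length is part of the input, makes the problem APX-hard. If request sizes are independent with nonincreasing densities, the guarantee holds in expectation with no margin. For fixed frame length, number of channels and power ratio, the algorithm with margin extends to arbitrary user weights and to max-min fairness.

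**Index Terms.** User association, scheduling, channel allocation, energy harvesting, path loss, approximation schemes.

## I. Introduction

In a dense cellular network, a user can often be reached by many base stations. When these stations live on harvested energy, the nearest one may have an empty battery, while a distant one can serve the user at a higher cost in time and energy. Association, channel allocation and scheduling must therefore be decided together.

Mlika, Driouch and Ajib [1] formalized this as resource allocation with energy and deadline constraints (*RAED*). The objective is to serve as many users as possible. They solved the case of one EBS and one channel, gave a 1/2-approximation for many EBSs and one channel, and proposed heuristics without guarantees for several channels.

Their analysis of many EBSs treats transmission lengths as arbitrary numbers. At that level of generality *RAED* contains a generalized assignment problem, and near-optimal allocation is NP-hard. In the networks they simulate, however, the lengths come from distances through a path-loss law. This paper shows that such networks can be allocated almost optimally with an arbitrarily small rate margin, for every placement, every set of deadlines and every energy profile.

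### A. Related Work

With one channel, *RAED* is a separable assignment problem. The framework of [2], with the dynamic program of [3] for a single EBS, gives a ratio arbitrarily close to $1-1/e$. For generalized assignment, [4] obtains slightly more, and [5] proves APX-hardness even with unit profits. Cell selection without deadlines or batteries is studied in [6], with guarantees that require each demand to be a bounded fraction of a station's capacity. We know of no earlier guarantee for *RAED* with arbitrarily many channels sharing a battery.

Geometry has been used for simpler capacity constraints. The authors of [7] obtain a constant factor for capacitated covering when balls may grow by a factor $1+\varepsilon$. Approximation schemes for uniformly capacitated clustering appear in [8]. In both, a client consumes one unit of capacity wherever it is served. In *RAED*, consumption depends on the request and the distance, and capacity depends on time. The schemes of [9] for unrelated machines assume a constant number of machine types. Recent throughput algorithms [10]–[12] allow release times but assume identical machines.

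We use several known ideas:

- shifted quadtrees [13], with Chan's diagonal shifts [14];
- linear grouping and sparse configuration solutions from bin packing [15], [16];
- the Shapley–Folkman principle that few coupling equations leave few fractional components [17];
- discarding one of several nested scales, and matching jobs to reserved slots, as in [10]–[12].

The new ingredients are a rounding lemma for channels that share a battery and a decomposition of the network with few coupling equations. The decomposition does not require users to be served by nearby EBSs.

### B. Contributions

Let $T$ be the frame length and $\rho$ the ratio of the largest to the smallest transmit power.

- For planar networks with channel-independent power-law path loss, we give a $(1-\varepsilon)$-approximation with rate margin $\varepsilon$. It runs in time $2^{(\log(2T\rho)/\varepsilon)^{O(1/\varepsilon)}}$ times a polynomial of fixed degree in the input length (Theorem 1).
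- We show that the problem becomes hard if any one of the three relaxations is removed: the margin, the path-loss law, or the loss of an $\varepsilon$ fraction of the users (Theorem 2). The first of these results uses a growing frame length.
- For independent request sizes with nonincreasing densities, we remove the margin and keep the ratio in expectation (Corollary 1).
- For fixed $T$, $\rho$ and number of channels, we obtain polynomial-time schemes with margin for weighted users and for max-min fairness (Corollary 2).

### C. Organization

Section II gives the model. Section III states the main theorem and proves the hardness results. Section IV studies a single EBS, and Section V gives the algorithm for the network. Section VI treats random requests and fairness, and Section VII concludes.

## II. System Model

There are $U$ users, $B$ EBSs, $C$ channels and $T$ slots of duration $\tau$. User $u$ requests $s_u>0$ bits by slot $d_u$. EBS $b$ transmits with power $P_b$ and harvests $A_{b,t}\ge0$ units of energy at slot $t$. One unit pays for one slot on one channel. As in [1], arrivals are known in advance and batteries do not overflow. We write $\Gamma_b(t)=\sum_{t'\le t}A_{b,t'}$.

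Users and EBSs are points of the plane. The EBSs are distinct points, and no user lies on an EBS. On every channel, the power received by $u$ from $b$ is
$$g_{ub}=P_b\,\mathrm{dist}(u,b)^{-\alpha},\tag{1}$$
where $\alpha>0$ is fixed. Hidden constants may depend on $\alpha$. Up to the unit of length, the simulations of [1] use this law with $\alpha=3.67$.

Following [1], all other EBSs count as interferers whatever the schedule. With noise power $\sigma^2>0$ and total bandwidth $W$, put
$$\mathrm{SINR}_{ub}=\frac{g_{ub}}{\sigma^2+\sum_{b'\ne b}g_{ub'}},\qquad \mu_{ub}=\frac{s_uC}{\tau W\log_2(1+\mathrm{SINR}_{ub})}.$$
User $u$ needs $\nu_{ub}=\lceil\mu_{ub}\rceil$ slots at $b$. If rates are multiplied by $1+\varepsilon$, it needs $\nu^+_{ub}=\lceil\mu_{ub}/(1+\varepsilon)\rceil$ slots.

With $I_u=\sigma^2+\sum_b g_{ub}$, the rate $\log_2(1+\mathrm{SINR}_{ub})$ equals $-\log_2(1-g_{ub}/I_u)$. For fixed $I_u$, this is an increasing convex function of $g_{ub}$ that vanishes at zero. Hence, for any positive gains and any $k\ge1$,
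$$g_{ub'}\ge k\,g_{ub}\quad\Longrightarrow\quad\mu_{ub'}\le\mu_{ub}/k.\tag{2}$$

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

**Definition 1 (Schedule).** A *schedule* gives each served user $u$ one EBS $b$, one channel, and $\nu_{ub}$ slots on that channel, none later than $d_u$. No two users share the same EBS, channel and slot. For every $t$, EBS $b$ uses at most $\Gamma_b(t)$ channel-slot pairs up to slot $t$. A schedule *with margin $\varepsilon$* is defined in the same way with $\nu^+$ in place of $\nu$.

Equivalently, a schedule with margin delivers at least $s_u/(1+\varepsilon)$ bits to each served user at the original rates. Let OPT be the largest number of users served by a schedule *without* margin.

The input lists the rational coordinates and powers, the deadlines, the arrivals slot by slot, and the tables $\nu$ and $\nu^+$. Let $N$ be its length. Once the tables are given we may assume $C\le U$, since no EBS needs more channels.

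**Theorem 1.** *Assume the model of Section II, including (1), and let $0<\varepsilon\le1/2$. A deterministic algorithm finds a non-preemptive schedule with margin $\varepsilon$ that serves at least $(1-\varepsilon)\mathrm{OPT}$ users, in time*
$$2^{(\log(2T\rho)/\varepsilon)^{O(1/\varepsilon)}}\,N^{O(1)}.$$

Theorem 1 is proved in Sections IV and V. Table I compares it with the hardness results proved next.

**Table I. Complexity classification**

| Gains | Margin | Target | Result |
|---|---|---|---|
| Path loss | Yes | $(1-\varepsilon)$OPT | Theorem 1 |
| Path loss | No | $(1-\varepsilon_0)$OPT | NP-hard, $T$ in the input |
| Arbitrary | Yes | $(1-\varepsilon_0)$OPT | NP-hard, $T=6$ |
| Path loss, $\alpha\ge1$ | Yes | OPT | NP-hard, $T=6$ |

### B. Complexity Analysis

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that each of the following tasks is NP-hard with one channel and equal powers.*

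*(a) Under (1), with $T$ part of the input, serve $(1-\varepsilon_0)\mathrm{OPT}$ users without margin.*

*(b) With arbitrary gains and $T=6$, serve $(1-\varepsilon_0)\mathrm{OPT}$ users with margin at most $1/4$.*

*(c) Under (1), with $\alpha\ge1$ and $T=6$, serve $\mathrm{OPT}$ users with margin at most $1/4$.*

Part (b), and the use of dummy users, are essentially from [5]. In part (a) all EBSs offer the same rate to all users, so the EBSs differ only in their energy arrivals.

*Proof.* Each construction has regular users and two dummy users per EBS. Every EBS can serve its own two dummies. It cannot serve four users, and it can serve three exactly when they form one of its designated triples of regular users. Thus $\mathrm{OPT}=2B+k^*$, where $k^*$ is the largest number of disjoint designated triples at distinct EBSs. A schedule serving $2B+k$ users yields at least $k$ such triples.

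For (a) and (b), we reduce from maximum three-dimensional matching in which each element lies in at most three triples. This problem is APX-hard [18]. Elements become regular users and triples become EBSs. A greedy matching shows that $k^*\ge B/7$. Hence $\mathrm{OPT}\le15k^*$, and a constant gap is preserved.

(a) Number the elements $1,\dots,n$ so that the three parts $\mathcal X,\mathcal Y,\mathcal Z$ appear in this order. Put all users at the origin and the EBSs at distinct rational points of the unit circle. All rates are then equal. Choose the sizes so that user $i$ needs $p_i=8n+i$ slots and each dummy needs $12n$. Set $d_i=27ni$, and give the dummies deadline $T=d_n$.

For the EBS of the triple $(x,y,z)$, define
$$D(i)=p_i-\mathbf 1[i\notin\{x,y,z\}]+\begin{cases}0,&i\in\mathcal X,\\ p_x,&i\in\mathcal Y,\\ p_x+p_y,&i\in\mathcal Z.\end{cases}$$
This sequence is nondecreasing and at most $27n$. Let $D(i)-D(i-1)$ units arrive at slot $d_{i-1}+1$, where $D(0)=d_0=0$. They can all be spent by slot $d_i$. So a set of users can be served exactly when, for each $i$, those due by $d_i$ need at most $D(i)$ slots in total.

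Two dummies pass this test, and so does $\{x,y,z\}$. Four users, or three users including a dummy, need more than $27n$ slots.

Suppose that regular users $i_1<i_2<i_3$ pass it. Since $D\le9n$ on $\mathcal X$ and $D\le18n$ on $\mathcal Y$, we have $i_2\notin\mathcal X$ and $i_3\in\mathcal Z$. If $i_1\in\mathcal X$, the test at $i_1$ forces $i_1=x$, so $i_1\ge x$ in all cases. If $i_2\in\mathcal Y$, the test at $i_2$ now forces $i_2=y$, so $i_2\ge y$ in all cases. The test at $i_3$ reads
$$p_{i_1}+p_{i_2}\le p_x+p_y-\mathbf 1[i_3\ne z].$$
Hence $(i_1,i_2,i_3)=(x,y,z)$.

(b) Let energy be abundant and let all deadlines be 6. Use gain 1 between an EBS and its three elements and two dummies, and gain $1/2$ elsewhere. On the pairs of gain 1, choose the sizes so that $\mu\in(1.5,2)$ for regular users and $\mu\in(2.5,3)$ for dummies. By (2), all other pairs have $\mu>2.5$.

With or without the margin, a regular user needs two slots at the EBSs of its triples, and a dummy needs three at its own EBS. Every other pair needs at least three. The required properties follow.

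(c) It is NP-complete to decide whether a finite set of unit lattice squares can be tiled by L-shaped trominoes [19]. Put a regular user at the center of each square and an EBS at each corner. Put each dummy at distance $1/4$ from its EBS.

A regular user receives equal power from its four corners, and at most $5^{-\alpha/2}<1/2$ times as much from any other EBS. Choose sizes, deadlines and energy as in (b), with the nearest EBSs playing the role of gain 1. The designated triples of an EBS are then the trominoes whose three squares touch it. Disjoint trominoes belong to different EBSs. Therefore a tiling exists exactly when $3k^*$ equals the number of squares. ∎

## IV. RAED in the Case of a Single EBS

Fix $\delta\le\varepsilon/13$ with $1/\delta$ an integer. For Theorem 1 we take $\delta=1/\lceil13/\varepsilon\rceil$. Put $\Lambda=\log_2(2T\rho)/\delta$.

This section shows that the capabilities of an EBS form an almost convex set, and that a short list of schedules approximates all of them. No geometry is used.

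### A. Grants and Plans

Let $\mathcal L$ consist of the numbers $\lceil(1+\delta)^i\rceil\le T$ with $i\in\mathbb Z$, and let $L=|\mathcal L|=O(\Lambda)$. If $\nu_{ub}\le T$, define $\ell_{ub}=\lceil(1+\delta)^i\rceil$, where $(1+\delta)^i\le\mu_{ub}<(1+\delta)^{i+1}$. Then $\ell_{ub}\in\mathcal L$ and
$$\mu_{ub}/(1+\delta)\le\ell_{ub}\le\nu_{ub}.\tag{3}$$

A *grant* of type $(\ell,t)$, with $\ell\in\mathcal L$, is a reservation of $\ell$ slots on one channel, none later than the *due time* $t$. User $u$ *can use* such a grant at $b$ if $\nu^+_{ub}\le\ell$ and $t\le d_u$.

For a nonnegative vector $p$ indexed by types, let $|p|$ be the sum of its entries and let $p[\ell,t]=\sum_{t'\le t}p(\ell,t')$. For $0\le t\le T$, define
$$F_p(t)=\max_{t\le d\le T}\Big(\sum_\ell\ell\,p[\ell,d]-(d-t)\Big).$$
This function is nonnegative and nondecreasing in $t$. It is convex in $p$, vanishes for $p=0$, and is nondecreasing in each count $p[\ell,d]$.

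**Definition 2 (Patterns and plans).** A *pattern* is a nonnegative integer vector $p$ with $F_p(0)=0$. In particular, $|p|\le T$. A *plan* of $b$ is a multiset of at most $C$ patterns such that $\sum_pF_p(t)\le\Gamma_b(t)$ for all $t$. The *vector* of the plan is the sum of its patterns.

**Lemma 1.** *Grants assigned to the channels of $b$ can be scheduled within its energy constraints if and only if their count vectors form a plan. In that case they can be scheduled non-preemptively.*

*Proof.* A channel with count vector $p$ must be busy for at least $\sum_\ell\ell\,p[\ell,d]$ slots up to $d$. At most $d-t$ of these come after $t$. So it is busy for at least $F_p(t)$ slots up to $t$, which proves necessity.

Conversely, sort the grants of each channel by due time. Starting from the last, place each contiguously and as late as its due time and the next grant allow. For the moment, permit nonpositive slots.

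Given $t\ge0$, let $d\ge t$ be maximal such that slots $t+1,\dots,d$ are busy. A grant followed by an idle slot ends at its due time. Since slot $d+1$ is idle, all grants placed up to $d$ are due by $d$. Thus at most $F_p(t)$ slots up to $t$ are busy. Taking $t=0$ shows that no nonpositive slot is used, and summing over channels gives the energy constraints. ∎

To compare two vectors, define
$$\Delta(y,y')=\sum_\ell\ \max_{0\le t\le T}\big(y[\ell,t]-y'[\ell,t]\big).$$
This quantity satisfies the triangle inequality.

**Remark (Transfer).** All but $\Delta(y,y')$ of the mass of $y$ can be assigned to mass of $y'$ with the same length and no later due time, without exceeding $y'$. To see this, for each $\ell$ add the corresponding maximum to $y'$ as fictitious mass at time 0. Match the two masses in time order, and discard whatever is matched to fictitious mass. The assignment is integral when $y$ and $y'$ are. A user that could use a grant can also use the grant to which it is transferred.

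### B. Rounding a Mixture of Plans

Let $m=\lceil L/\delta+\log_{1+\delta}(T^2/\delta)\rceil+3=\Lambda^{O(1)}$. Note that $m$ does not depend on $C$.

**Lemma 2.** *Given a convex combination of plans of $b$ with mean vector $y$, one can find in polynomial time a plan whose vector $y'$ satisfies*
$$|y'|\le|y|,\qquad\Delta(y,y')\le3\delta|y|+mL.$$
*This plan uses at most $m$ types and at most $m+1$ distinct patterns.*

*Proof.* Assume $y\ne0$. The combination gives weights $z_p\ge0$ on patterns with
$$\sum z_p\le C,\qquad\sum z_p\,p=y,\qquad\sum z_pF_p(t)\le\Gamma_b(t).$$

*Step 1: few types.* For each length $\ell$ that occurs, and for $k=1,\dots,1/\delta$, let $t_k$ be the first time with $y[\ell,t_k]\ge k\delta\,y[\ell,T]$. In every pattern, postpone each due time of length $\ell$ to the first $t_k$ at or after it. No $F_p$ increases. Each count $y[\ell,t]$ drops by at most $\delta\,y[\ell,T]$, so this step costs at most $\delta|y|$ in $\Delta$. At most $L/\delta$ types remain.

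*Step 2: few energy constraints.* Let $E(t)=\sum z_pF_p(t)$ after Step 1. Then $E(0)=0$ and $E(T)\le T|y|$. Let $t^\circ$ be the last time with $E(t^\circ)\le\delta|y|/T$.

Delete all patterns with $F_p(t^\circ)\ge1$. Their total weight is at most $\delta|y|/T$, so they carry at most $\delta|y|$ grants. Divide the remaining weights by $1+\delta$, which costs at most another $\delta|y|$.

Group the times $t>t^\circ$ by the value of $\lfloor\log_{1+\delta}E(t)\rfloor$. Call the last time of each group its *checkpoint*. There are at most $2+\log_{1+\delta}(T^2/\delta)$ checkpoints.

*Step 3: few patterns.* Fix the current values of $\sum z_p$, of $\sum z_pp$, and of $\sum z_pF_p$ at the checkpoints. These are at most $m$ linear equations. Let $z'$ be a basic nonnegative solution on the remaining patterns, so that it has at most $m$ nonzero entries.

The solution $z'$ uses no energy up to $t^\circ$. For a later time $t$ with checkpoint $\bar t$,
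$$\sum z'_pF_p(t)\le\sum z'_pF_p(\bar t)\le\frac{E(\bar t)}{1+\delta}\le E(t)\le\Gamma_b(t).$$

*Step 4: whole channels.* Take $\lfloor z'_p\rfloor$ copies of each pattern. Let $f_p=z'_p-\lfloor z'_p\rfloor$ and $k=\lceil\sum f_p\rceil\le m$. If $k>0$, put $\bar p=\sum f_pp/k$, define $\hat p$ by $\hat p[\ell,t]=\lfloor\bar p[\ell,t]\rfloor$, and add $k$ copies of $\hat p$.

By monotonicity and convexity, $kF_{\hat p}\le kF_{\bar p}\le\sum f_pF_p$. So $\hat p$ is a pattern and the energy constraints hold. The number of channels used is $\lceil\sum z'_p\rceil\le C$. This step creates no new type and costs at most $kL\le mL$. ∎

Call a plan *simple* if it can be written as a list of at most $mL/\delta$ patterns, each with at most $mL/\delta$ nonzero entries and with a multiplicity of the form $\lceil(1+\delta)^i\rceil$.

**Lemma 3.** *For every plan with vector $y$, some simple plan has a vector $y'$ with $\Delta(y,y')\le5\delta|y|$. The simple plans of an EBS can be listed by testing $(2+\ln C)^{\Lambda^{O(1)}}$ candidates.*

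*Proof.* If $|y|\le mL/\delta$, the nonempty channels already form a simple plan, each with multiplicity one. Otherwise, Lemma 2 costs at most $4\delta|y|$. Rounding the multiplicities down to the allowed form costs at most $\delta|y|$ more.

For the count, a nonzero entry is described by three numbers that are at most $T$. A multiplicity has $O((1+\ln C)/\delta)$ possible values. ∎

## V. RAED in the Case of Multiple EBSs

We divide the network into small *regions*, whose EBSs choose their plans jointly. A user served outside its region asks only for a grant from a *pool* of EBSs that are all good enough for it. There will be few pools, so a basic solution of the resulting linear program is integral in all but a few regions. Lemma 2 repairs those.

### A. Reducing the Number of EBSs

**Lemma 4.** *One can find in polynomial time a set $\mathcal B'$ of $n\le\mathrm{OPT}/\delta$ EBSs with the following property. Every schedule can be changed into one that uses only $\mathcal B'$, by reassigning some users and dropping at most a $\delta$ fraction of them.*

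*Proof.* Process the users in any order. Each claims $1/\delta$ unclaimed EBSs that could serve it alone without margin, or all such EBSs if fewer remain. Let $\mathcal B'$ be the claimed set. The users that claim something can be served simultaneously, so $n\le\mathrm{OPT}/\delta$.

Let $\mathcal B_j$ consist of the EBSs that were the $j$th claim of some user. Given a schedule, choose $j\le1/\delta$ such that $\mathcal B_j$ serves at most a $\delta$ fraction of its users, and drop these users. Any user served outside $\mathcal B'$ has made $1/\delta$ claims. Move it to its $j$th claim. ∎

From now on, only EBSs of $\mathcal B'$ serve users. The others still count as interferers, so $\mu$ is unchanged. We delete the users that have $\nu_{ub}>T$ for every $b\in\mathcal B'$.

### B. Pools

Put $\eta=\delta/\lceil4+4\alpha\rceil$ and $M=\lceil T\rho\rceil^{\lceil1/\alpha\rceil}$. Divide the EBSs into $O(\Lambda)$ *power classes*, within each of which the powers differ by a factor of at most $1+\eta$.

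**Lemma 5.** *(i) If $b$ and $b'$ are in the same power class and $\mathrm{dist}(b,b')\le\eta\,\mathrm{dist}(u,b)$, then $\mu_{ub'}\le(1+\delta)\mu_{ub}$.*

*(ii) If $\mu_{ub}\le T$ and $\mathrm{dist}(u,b')\le\mathrm{dist}(u,b)/M$, then $\mu_{ub'}\le1$.*

*Proof.* (i) Assume $b'\ne b$ and put $\theta=(1+\eta)^{1+\alpha}$. Then $g_{ub'}\ge g_{ub}/\theta$. With $I'=I_u-g_{ub}-g_{ub'}$,
$$\frac{\mathrm{SINR}_{ub'}}{\mathrm{SINR}_{ub}}=\frac{g_{ub'}}{g_{ub}}\cdot\frac{I'+g_{ub'}}{I'+g_{ub}}\ge\theta^{-2}.$$
Concavity of $\log(1+x)$ gives $\mu_{ub'}\le\theta^2\mu_{ub}$. Finally, $\theta^2\le e^{\delta/2}\le1+\delta$.

(ii) We have $g_{ub'}\ge(M^\alpha/\rho)\,g_{ub}\ge Tg_{ub}$. Apply (2). ∎

For the decomposition only, scale and translate all points into $[0,1)^2$. Let $q=2/\delta+1$, an odd integer. For a *shift* $j\in\{0,\dots,q-1\}$, the *cells* are the square $[-j/q,\,2-j/q)^2$ and the half-open squares obtained by repeatedly splitting it into four. Two cells are nested or disjoint.

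A pair $(u,b)$ is *good* for a shift if every cell containing exactly one of $u$ and $b$ has side at most $q\,\mathrm{dist}(u,b)$. The next lemma is the shifting argument of [14].

**Lemma 6.** *Every pair is good for all but at most two shifts.*

*Proof.* Let $r=\mathrm{dist}(u,b)$, and let $w$ be the least integer power of two that exceeds $qr$. If $w\ge2$, the pair is good, because every cell other than the root has side at most $1\le qr$.

Otherwise, the vertical boundaries of cells of side $w$ lie in $-j/q+w\mathbb Z$. These coordinates are multiples of $w/q$, and different shifts give disjoint sets because $q$ is odd. As $r<w/q$, at most one shift separates $u$ and $b$ by such a line. The same holds horizontally. For every other shift, $u$ and $b$ share a cell of side $w$. A cell containing just one of them then has side at most $w/2\le qr$. ∎

Fix a shift. Let $r_u$ be the largest distance from $u$ to an EBS $b\in\mathcal B'$ with $\nu_{ub}\le T$. The *anchor* $Q_u$ is the cell containing $u$ whose side lies in $(r_u/(4M),\,r_u/(2M)]$. By Lemma 5(ii), $u$ needs only one slot at every EBS in $Q_u$. A cell $H$ *separates* $(u,b)$ if exactly one of $Q_u\subseteq H$ and $b\in H$ holds.

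**Definition 3 (Pools).** Let $H$ be a cell of side $h$. Its *zones* are $H$ itself and every cell whose side $a$ satisfies
$$\eta h/(4q)<a\le2\eta Mh$$
and whose distance from $H$ is at most $4a/\eta$. A *pool* of $H$ is the set of all EBSs of $\mathcal B'$ that lie in one zone and one power class.

There are $O(\log(qM))$ possible sides $a$, each with $O(q^2/\eta^2)$ zones. So every cell has at most $G$ pools, for an integer $G=\Lambda^{O(1)}$.

**Lemma 7.** *Let $(u,b)$ be good, with $b\in\mathcal B'$ and $\nu_{ub}\le T$, and let $H$ separate it. Then $b$ lies in a pool $\pi$ of $H$ such that $\nu^+_{ub'}\le\ell_{ub}$ for all $b'\in\pi$.*

*Proof.* We use the power class of $b$ and choose a zone. Let $r=\mathrm{dist}(u,b)$ and let $h$ be the side of $H$. There are three cases.

1. Suppose $b\in H\subset Q_u$. Use the zone $H$, in which every EBS needs one slot for $u$.
2. Suppose $b\in H$ and $H\cap Q_u=\emptyset$. Goodness gives $h\le qr$. The cell containing $b$ with side in $(\eta h/(4q),\,\eta h/(2q)]$ is a zone, and its side is at most $\eta r/2$.
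3. Suppose $Q_u\subseteq H$ and $b\notin H$. Then $h\le qr$ and $r\le r_u<4Mh$. Take the cell containing $b$ with side $a\in(\eta r/4,\,\eta r/2]$. This side is in the allowed range, and the distance from $H$ is at most $r<4a/\eta$. So the cell is a zone.

In the last two cases the zone has diameter at most $\eta r$. For every $b'$ in the pool, Lemma 5(i) and (3) give $\mu_{ub'}\le(1+\delta)^2\ell_{ub}\le(1+\varepsilon)\ell_{ub}$. ∎

### C. Regions

For an integer $K\ge1$, build a family $\mathcal H(K)$ as follows. While some cell contains more than $K$ EBSs of $\mathcal B'$ that lie in no marked cell, mark a minimal such cell. At most $n/K$ cells are marked. By minimality, each newly covers at most $4K$ EBSs. At most $K$ EBSs are never covered. The construction takes polynomial time, because only polynomially many cells contain two EBSs.

Put
$$\beta=40\,mL^2G/\delta^3=\Lambda^{O(1)},\qquad\mathcal H_i=\bigcup_{k\ge i}\mathcal H(\beta^k).$$
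Then $\mathcal H_1\supseteq\mathcal H_2\supseteq\cdots$ and $|\mathcal H_i|\le2n/\beta^i$.

Label each EBS with the set of cells of $\mathcal H_i$ that contain it. Label each user with the set of cells of $\mathcal H_i$ that contain its anchor. A *region of level $i$* consists of all users and EBSs with a given label. The EBSs of a region were first covered at the same step in the construction of $\mathcal H(\beta^i)$, or were never covered. So a region has at most $4\beta^i$ EBSs.

A pair $(u,b)$ lies within one region exactly when no cell of $\mathcal H_i$ separates it. Call the pair *$i$-exceptional* if some cell of $\mathcal H_i$ separates it but no cell of $\mathcal H_{i+1}$ does. Since the families are nested, a pair is exceptional for at most one $i$.

### D. Description of ALG-PL

Fix a shift and a level $i$. We use the regions of level $i$ and the pools of the cells of $\mathcal H_{i+1}$.

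A *configuration* of a region chooses a simple plan for each of its EBSs. It then performs actions of the following kinds, with each user and each grant of the region involved in at most one action.

- A user *takes* a grant of the region that it can use.
- A user $u$ places an *order* $(\pi,\ell,t)$, where $\pi$ is a pool, $t\le d_u$, and $\nu^+_{ub}\le\ell$ for all $b\in\pi$.
- A grant of type $(\ell,t)$ at $b$ becomes an *offer* $(\pi,\ell,t)$ to a pool $\pi$ containing $b$.

Grants involved in no action are deleted, which leaves valid plans. The value $v_\kappa$ of configuration $\kappa$ is the number of users that take a grant or place an order. The linear program (P) is
$$\begin{aligned}\text{maximize}\quad&\sum_\kappa v_\kappa\xi_\kappa\\ \text{subject to}\quad&\sum_{\kappa\text{ of }X}\xi_\kappa=1&&\text{for each region }X,\\ &\sum_\kappa\xi_\kappa\,\mathrm{orders}_\kappa(\pi,\ell,t)=\sum_\kappa\xi_\kappa\,\mathrm{offers}_\kappa(\pi,\ell,t)&&\text{for each }(\pi,\ell,t),\\ &\xi\ge0.\end{aligned}$$

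**Algorithm 1: ALG-PL (path-loss allocation)**

1. Compute $\mathcal B'$ and list the simple plans of its EBSs.
2. For every shift and every level $i=1,\dots,1/\delta$, solve (P).
3. Round the solution of largest value as in Lemma 9 below.

### E. Analysis of ALG-PL

**Lemma 8.** *For every schedule without margin, there are a shift and a level $i\le1/\delta$ for which (P) has an integral solution serving all but an $8\delta$ fraction of that schedule's users.*

*Proof.* Apply Lemma 4. By Lemma 6, for some shift at most a fraction $2/q\le\delta$ of the served pairs are not good. For some level $i\le1/\delta$, at most a $\delta$ fraction are $i$-exceptional. Drop both sets of pairs.

Give each remaining pair $(u,b)$ a grant of type $(\ell_{ub},d_u)$ on its channel. By (3) and Lemma 1, these grants form plans. Replace them by simple plans using Lemma 3 and the transfer remark. This drops at most a further $5\delta$ fraction.

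Every surviving user now has its own grant of length $\ell_{ub}$ at $b$, due by $d_u$. If $u$ and $b$ share a region, let $u$ take this grant. Otherwise a cell of $\mathcal H_{i+1}$ separates them. Offer the grant to the pool given by Lemma 7, and let $u$ place the identical order. ∎

**Lemma 9.** *From an explicitly given solution of (P) of value $V$, one can compute in polynomial time a non-preemptive schedule with margin $\varepsilon$ that serves at least $(1-4\delta)V-\delta\,\mathrm{OPT}$ users.*

*Proof.* Keep only the configurations in the support of the solution.

*Step 1: few coupling equations.* Fix a pair $(\pi,\ell)$ that is used. Let $Z(t)$ be the expected number of its orders with due time at most $t$. This is also the expected number of such offers. For $k=1,\dots,1/\delta$, let $t_k$ be the first time with $Z(t_k)\ge k\delta Z(T)$.

Replace the balance equations of $(\pi,\ell)$ by the following requirement. At each time $t_k-1$, $t_k$ and $T$, both the expected cumulative orders and the expected cumulative offers equal the constant $Z(t)$. This takes at most $5/\delta$ equations. Over all pools and lengths, their number is
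$$J\le\frac5\delta\,LG\,|\mathcal H_{i+1}|\le\frac{10LGn}{\delta\beta^{i+1}}.$$

Find an optimal basic solution of the new program. The old solution is feasible, so the new value $V'$ is at least $V$. The number of positive variables exceeds the number of regions by at most $J$. Thus at most $J$ regions use more than one configuration. Call these regions *fractional*.

*Step 2: filling the orders.* Fix $(\pi,\ell)$, and let $O(t)$ and $S(t)$ be its new expected cumulative orders and offers. Put $t_0=0$. For $t_k\le t<t_{k+1}$,
$$O(t)\le Z(t_{k+1}-1)<(k+1)\delta Z(T),\qquad S(t)\ge k\delta Z(T).$$
For $t\ge t_{1/\delta}$, we have $S(t)=Z(T)\ge O(t)$.

By the transfer remark, all but a $\delta$ fraction of the orders can be assigned to offers with the same pool and length and no later due time. The ordering user can use any such grant.

Let $y_b$ be the expected plan vector of $b$. Total orders equal total offers, so $\sum_b|y_b|=V'$. Combining the filled orders with the grants taken inside regions, we get a fractional assignment of users to usable grants. It has size at least $(1-\delta)V'$ and respects the capacities $y_b$. Each user has total assignment at most one, because it belongs to exactly one region.

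*Step 3: fixing the plans.* An EBS outside the fractional regions already has a single plan. Apply Lemma 2 to each of the other EBSs, of which there are at most $4\beta^iJ$, and transfer the assignment to the new plans. The loss is at most
$$3\delta V'+4\beta^iJ\,mL\le3\delta V'+\delta^2n\le3\delta V'+\delta\,\mathrm{OPT}.$$

Every EBS now has one plan. There is a fractional matching between users and usable grants of size at least $(1-4\delta)V'-\delta\,\mathrm{OPT}$. The graph is bipartite, so a maximum integral matching is at least as large. Schedule the grants by Lemma 1, and serve each matched user at the start of its grant. ∎

*Proof of Theorem 1.* By Lemmas 8 and 9, ALG-PL serves at least
$$\big((1-4\delta)(1-8\delta)-\delta\big)\mathrm{OPT}\ge(1-13\delta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$$
users. It remains to bound the time needed to solve (P).

The program is feasible and bounded, and it has $(N\Lambda)^{O(1)}$ rows. By the equivalence of separation and optimization [20], an optimal solution of polynomial support can be found with polynomially many calls to a separation routine for the dual. This routine must find, for each region, a configuration maximizing its value plus given linear prices on orders and offers.

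Enumerate the tuples of simple plans of the region. For a fixed tuple, each user has a best profit from ordering or doing nothing. Each grant has a best profit from being offered or deleted. Letting a user take a grant replaces these two profits by 1. The best configuration for the tuple is therefore given by a maximum-weight bipartite matching.

A region has at most $4\beta^{1/\delta}$ EBSs. By Lemma 3, it has at most $(2+\ln C)^k$ tuples, where $k=\Lambda^{O(1/\delta)}$. Since $x^k\le k^ke^x$ for $x\ge0$, this number is at most $e^2k^kC=2^{\Lambda^{O(1/\delta)}}C$. There are $O(1/\delta^2)$ choices of shift and level, and the stated running time follows. ∎

## VI. Random Requests and Fairness

### A. Removing the Margin

The instances of Theorem 2(a) rely on finely tuned request sizes. For the following random sizes, which include exponential sizes and sizes uniform on $(0,s_{\max}]$, no margin is needed.

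**Corollary 1.** *Fix any network satisfying (1), any deadlines and any energy arrivals. Suppose that the sizes $s_u$ are independent and have nonincreasing densities on $(0,\infty)$. Within the time bound of Theorem 1, one can find a schedule without margin that serves at least $(1-\varepsilon)\mathbb E[\mathrm{OPT}]$ users in expectation.*

*Proof.* Let $\gamma=1+\varepsilon/2$. Run ALG-PL with parameter $\varepsilon/2$ on the sizes $\gamma s_u$. Its output is a schedule without margin for the true sizes.

If $s_u$ has density $f$, then $\gamma s_u$ has density $f(x/\gamma)/\gamma\ge f(x)/\gamma$. So the inflated sizes can be generated as follows. Draw a vector $s'$ from the original law. Independently keep each coordinate with probability $1/\gamma$, and otherwise redraw it from the residual distribution.

The kept users of an optimal schedule for $s'$ can still be served. Hence the expected optimum for the inflated sizes is at least $\mathbb E[\mathrm{OPT}]/\gamma$. Finally, $(1-\varepsilon/2)/\gamma\ge1-\varepsilon$. ∎

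### B. Weights and Max-Min Fairness

Fairness is raised as future work in [1], together with online operation. We treat its offline form. Delete the users that no schedule can serve. Let $p^*$ be the largest number such that some probability distribution over schedules serves every user with probability at least $p^*$. Then $p^*\ge1/U$.

**Corollary 2.** *Assume (1), and fix $T$, $C$, $\rho$ and $\varepsilon$. In polynomial time, one can find:*

*(a) for any positive rational user weights, a schedule with margin $\varepsilon$ whose weight is at least $1-\varepsilon$ times the optimal weight without margin;*

*(b) a distribution over schedules with margin $\varepsilon$ that serves every user with probability at least $(1-\varepsilon)p^*$.*

*Proof.* (a) Suppose first that the weights lie in $[1,\Omega]$. Use weights in both linear programs and in the final matching. In Lemmas 8 and 9, each unit of lost assignment costs weight at most $\Omega$, and each count is at most the corresponding weight. Those proofs therefore give the ratio $1-13\delta\Omega$. For constant $\Omega$, a constant $\delta$ gives any desired constant accuracy.

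For general weights, let $k=\lceil4/\varepsilon\rceil$ and $\theta=kCT$. Classify the users by $\lfloor\log_\theta w_u\rfloor$, where $w_u$ is the weight. For each residue modulo $k$, try deleting the classes with that residue. One choice loses at most a $1/k$ fraction of the optimum.

The remaining users form bands with weight ratio at most $\theta^k$. Successive bands are separated by a factor of at least $\theta$. Solve each band on the whole network with ratio $1-\varepsilon/4$. Then let each EBS keep only its users from the heaviest band that uses it.

An EBS serves at most $CT$ users per band. If it keeps a user of weight $w$, it discards weight at most $CTw\sum_{j\ge1}\theta^{-j}\le2w/k$. The total relative loss is at most $3/k+\varepsilon/4\le\varepsilon$.

(b) We use multiplicative weights [21]. Let $\gamma=\varepsilon/3$ and start with unit weights. In each of $K=\lceil U\ln(2U)/\gamma^2\rceil$ rounds, apply (a) with ratio $1-\gamma$. Then multiply the weight of each served user by $1-\gamma$.

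In every round, the served users carry at least a fraction $(1-\gamma)p^*$ of the total weight. If $u$ is served in $K_u$ rounds, then
$$(1-\gamma)^{K_u}\le U\exp\big(-\gamma(1-\gamma)p^*K\big).$$
Using $-\ln(1-\gamma)\le\gamma/(1-\gamma)$ and $p^*\ge1/U$, we obtain $K_u\ge(1-3\gamma)p^*K$. Return the uniform distribution over the $K$ schedules. ∎

## VII. Conclusion

Under planar power-law path loss, *RAED* with any number of EBSs and channels can be solved within a factor $1-\varepsilon$, given an arbitrarily small rate margin. The algorithm is polynomial in the size of the network and quasi-polynomial in the frame length and power ratio. Its dependence on $\varepsilon$ is very large, so the result classifies the problem rather than providing a practical scheduler.

Two questions remain open. The first is whether the dependence on $T$ can be made polynomial. The second is whether the margin is needed in the worst case when $T$ is fixed. The online problem posed in [1] is not addressed here.
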